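# Optimal Estimation in High-Dimensional Regression with Dependent Responses via Information Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a unit vector $w\in\mathbb R^p$ from an $n\times p$ Gaussian design $X$ and a response generated from $Xw$, with $n$ proportional to $p$. For product priors and conditionally independent responses, the mutual information and the Bayes error are given by the replica formula. The formula is also applied heuristically to structured priors and dependent responses, where proofs have been limited to particular models. We prove that it holds for every prior on the sphere and every response channel, subject only to a continuity condition that cannot be dropped. The general formula involves two random functions, which we call information profiles, and it requires no independence, mixing or concentration assumption. When the profiles have deterministic limits, we obtain the exact Bayes error wherever the formula has a unique optimizer. We also give a spectral estimator for arbitrarily dependent responses. For regression with a hidden Markov sign, it attains the information-theoretic threshold for weak recovery, which we find in closed form.

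## 1. Introduction

Dependence between responses arises whenever the samples in a data set share a hidden cause or influence one another. Economic series pass through persistent regimes (Goldfeld and Quandt, 1973), outcomes in a social network depend on those of neighbors (Daskalakis et al., 2019), and the output of a system with memory depends on past inputs. Such dependence can change both the number of samples needed to learn a predictor and the accuracy that can be reached.

In this paper, we consider generalized linear models (GLMs) with no restriction on this dependence. We observe a design $X\in\mathbb R^{n\times p}$ and a response $Y$, generated as

$$
w\sim\pi,\qquad z=Xw,\qquad Y\sim P(\,\cdot\mid z). \tag{1}
$$

Here $\pi$ is a prior on the unit sphere of $\mathbb R^p$. The *channel* $P$ is a probability kernel from $\mathbb R^n$ to a standard Borel space, and it may use all coordinates of $z$ jointly. The goal is to determine how much information the data carry about $w$, and how accurately $w$ can be estimated. The following three models are instances of (1).

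### 1.1 Regression with Markov Switching

Let $(s_i)$ be an unobserved stationary Markov chain on $\{-1,1\}$ that changes sign with probability $\nu\in(0,1)$. With i.i.d. standard Gaussian $e_i$ and $\sigma>0$, let

$$
y_i=s_iz_i+\sigma e_i,\qquad i=1,\dots,n. \tag{2}
$$

When $\nu=1/2$, this is symmetric mixed linear regression. The effect of a Markov sign on Gaussian *mean* models has been studied by Zhang and Weinberger (2022) and Kaddouri and Ndaoud (2026).

### 1.2 Logistic Regression with Network Interactions

Given an interaction matrix $\mathsf G\in\mathbb R^{n\times n}$ and $\beta>0$, the labels $y\in\{-1,1\}^n$ have law

$$
P(y\mid z)\propto\exp\big(y^\top\mathsf G y+\beta\,y^\top z\big). \tag{3}
$$

When $\mathsf G=0$, this is logistic regression. Daskalakis et al. (2019) gave estimation rates for this model under conditions on $\mathsf G$.

### 1.3 Regression with Stationary Memory

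Extend $z$ to a two-sided i.i.d. standard Gaussian sequence whose additional entries are unobserved. Let $\varepsilon$ be an independent stationary ergodic process, and let $\mathsf T$ be the shift. The responses are

$$
y_i=f(\mathsf T^iz,\mathsf T^i\varepsilon)+\sigma e_i,\qquad i=1,\dots,n. \tag{4}
$$

We assume either that $\sigma>0$ and $f$ is square integrable, or that $\sigma=0$ and $f$ takes finitely many values. This covers (2), latent regimes with long memory, and stationary recurrent networks driven by $z$.

**Challenges with Dependent Responses.** Barbier et al. (2019) proved the replica formula for i.i.d. priors and channels of product form. It combines two simpler problems in which the design does not appear, one for the prior and one for the channel. This rule of composition is used heuristically in much greater generality. Manoel et al. (2017) applied it to multilayer models. Reeves (2017) formulated it in terms of Gaussian noise transforms of the stages of a network and conjectured that it holds broadly. Duranthon and Zdeborová (2023) conjectured it for a response that is a sparse graph.

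The rigorous extensions we know of each use a particular structure. They cover layers of random matrices with separable activations (Gabrié et al., 2018; Chen and Xia, 2023), spiked matrix observations (Aubin et al., 2019), and independent sequences of fixed length (Troiani et al., 2025). Tieplova et al. (2025) allow dependent covariates, with independent Gaussian noise. State evolution describes message passing with non-separable denoisers (Berthier et al., 2020), but it does not bound the performance of other estimators.

The main obstacle is that existing proofs need the log-likelihood to concentrate around its mean. They obtain this from independence, and it is false for general priors and channels.

**Main Contributions.** We prove the composition rule for an i.i.d. Gaussian design, with an error bound that is uniform over all priors and channels (Theorem 1). When the two simpler problems have deterministic limits, we obtain the limiting mutual information and Bayes error (Theorem 2). We then give a polynomial-time estimator that correlates with $w$ whenever $Y$ predicts the matrix $zz^\top$ well enough (Theorem 3).

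In Section 4 we apply these results to the models above. Theorem 1 applies to (3) for every interaction matrix, and Theorem 2 applies to (4) with no mixing condition (Proposition 4). For (2), weak recovery becomes possible, and computationally efficient, at $n/p=2\nu(1-\nu)(1+\sigma^2)^2$ (Proposition 5).

**Adaptive Interpolation.** Our proof uses the adaptive interpolation method of Barbier and Macris (2019), with the paths and the Jacobian argument of Barbier et al. (2019). The new step removes the need for concentration. Given $(w,z,Y)$, the interpolating log-likelihood always concentrates, and its conditional mean is an explicit function minus a monotone one. We can therefore divide the probability space into boundedly many cells, on each of which this function is nearly deterministic, and interpolate within each cell. This division is a form of information-spectrum slicing (Han, 2003). We control overlaps by stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022).

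## 2. Preliminaries

**Notation.** We write $\gamma$ for the standard Gaussian measure in any dimension, $\mathrm{KL}$ for relative entropy, and $I$ for mutual information. The information density $\imath(X;Y)$ is the logarithm of the density of the joint law with respect to the product of the marginals, evaluated at $(X,Y)$. Its mean is $I(X;Y)$. Brackets $\langle\cdot\rangle$ denote posterior averages, and superscripts $1,2$ denote conditionally independent posterior samples. Positive constants $c,C$ may change from line to line.

**Model Assumptions.** The entries of $X$ are i.i.d. $\mathcal N(0,1)$ and independent of $w$, and $n\le Ap$ for a constant $A$. Thus $z\sim\mathcal N(0,I_n)$, and $(z,Y)$ is independent of $w$. By the chain rule,

$$
I(z;Y)=I(X;Y)+I(w;Y\mid X). \tag{5}
$$

The left side does not involve the design, so it suffices to study $I(X;Y)$. A signal whose norm is known can be normalized by absorbing the norm into the channel.

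**Information Profiles.** Let $N,N'$ be independent standard Gaussian vectors. For $q\in[0,1)$ and $r\ge0$, define

$$
V_q=\sqrt q\,z+\sqrt{1-q}\,N,\qquad W_r=\sqrt{rp}\,w+N'.
$$

The full $n$-dimensional pair $(V_q,Y)$ serves as a surrogate for the regression problem, a device used by Arpino et al. (2025) for change points. The *information profiles* of the channel and the prior are

$$
j(q)=\frac1p\,\mathbb E\Big[\log\frac{d\mathbb P_{V_q\mid Y}}{d\gamma}(V_q)\,\Big|\,z,Y\Big],\qquad
\psi(r)=\frac1p\,\mathbb E\Big[\log\frac{d\mathbb P_{W_r}}{d\gamma}(W_r)\,\Big|\,w\Big]. \tag{6}
$$

These are independent random functions. Their means are $I(V_q;Y)/p$ and $r/2-I(w;W_r)/p$.

## 3. Replica Formula and Main Results

### 3.1 Characterization of the Information Density

For $\tau\in(0,1)$, let $R=(A+1)/(1-\tau)$ and

$$
\mathcal F_\tau=\sup_{0\le r\le R}\ \inf_{0\le q\le1}\Big\{j(\tau q)+\psi(r)-\frac{rq}2\Big\}.
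$$

**Theorem 1.** *There is a sequence $\epsilon_p\to0$, depending only on $A$ and $\tau$, such that for every $n\le Ap$, every prior $\pi$, and every channel with $I(z;Y)<\infty$,*

$$
\mathbb E\,\Big|\frac{\imath(X;Y)}p-\mathcal F_\tau\Big|\ \le\ \epsilon_p+\frac{I(z;Y\mid V_\tau)}p. \tag{7}
$$

*In particular, the same bound holds for $|I(X;Y)/p-\mathbb E\mathcal F_\tau|$.*

The proof is given in Appendix A. The last term in (7) measures how much the response depends on details of $z$ finer than $\sqrt{1-\tau}$. For all the models in Section 1, it vanishes when $p\to\infty$ and then $\tau\uparrow1$.

**The Continuity Term.** This term cannot be omitted. Let $\pi$ be a point mass, and let $y_i$ be the $k$th binary digit of the fractional part of $z_i$. As $k\to\infty$, we have $I(X;Y)\to n\log2$, whereas $\mathcal F_\tau\to0$ for every fixed $\tau$.

**Randomness of the Profiles.** The profiles cannot in general be replaced by their means. Suppose that the whole response is erased with probability $1/2$. This halves both $I(X;Y)$ and $\mathbb Ej$, but the variational formula is not linear in $j$.

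### 3.2 Optimal Estimation Error

Now consider a sequence of models with $n/p\to\alpha\in(0,\infty)$, satisfying the following assumptions.

**(A1)** For each $q\in[0,1)$ and $r\ge0$, we have $j(q)\to J(q)$ and $\psi(r)\to\Psi(r)$ in probability, where $J,\Psi$ are deterministic.

**(A2)** $\lim_{\tau\uparrow1}\limsup_{p\to\infty}I(z;Y\mid V_\tau)/p=0$.

Neither assumption involves the design. Set $J(1)=\lim_{q\uparrow1}J(q)$ and $\Psi^*(q)=\sup_{r\ge0}\{rq/2-\Psi(r)\}$.

**Theorem 2.** *Under (A1) and (A2),*

$$
\frac{I(w;Y\mid X)}p\longrightarrow\min_{0\le q\le1}\big\{\Psi^*(q)+J(1)-J(q)\big\}. \tag{8}
$$

*If the minimizer $q_*$ is unique, then*

$$
\mathbb E\big\|ww^\top-\mathbb E[ww^\top\mid X,Y]\big\|_F^2\to1-q_*^2,\qquad
\sup_{\hat w}\mathbb E(\hat w\cdot w)^2\to q_*, \tag{9}
$$

*where the supremum is over unit-vector estimators $\hat w(X,Y)$.*

The proof is given in Appendix B. The losses in (9) ignore the sign of $w$, which is not identifiable in models such as (2).

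**Special Cases.** For the uniform prior on the sphere, $\psi$ is deterministic and $\mathbb E[w\mid W_r]$ is parallel to $W_r$. The squared cosine between $w$ and $W_r$ tends to $r/(1+r)$. Therefore $2\psi'(r)=\mathbb E\|\mathbb E[w\mid W_r]\|^2\to r/(1+r)$, and

$$
\Psi(r)=\tfrac12\big(r-\log(1+r)\big),\qquad \Psi^*(q)=-\tfrac12\big(q+\log(1-q)\big). \tag{10}
$$

For the uniform prior on $\{\pm p^{-1/2}\}^p$ and a product channel, (8) is the formula of Barbier et al. (2019).

### 3.3 Efficient Weak Recovery

Spectral estimators for GLMs take the top eigenvector of $X^\top TX$, where $T$ is diagonal (Lu and Li, 2020; Mondelli and Montanari, 2019). Recent extensions to orthogonally invariant designs (Zhang et al., 2026) and multi-index models (Krzakala et al., 2026) also process each response separately. To use dependence between responses, we allow a full matrix $T$.

Let $M=M(Y)$ be a symmetric $n\times n$ matrix, normalized so that $\|M\|_F^2=p$, and fix $\delta>0$. The estimator is computed as follows.

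1. For $x\ge1$, obtain $F_x$ from $xM$ by raising all eigenvalues below $-1$ to $-1$.
2. Take the largest $x\in[1,1+1/\delta]$ with $\|F_x\|_F^2\le p$, and set $F=F_x/\sqrt{1+\delta}$.
3. Set $T=F(I+F)^{-1}$, and return a unit top eigenvector $\hat w$ of $X^\top TX$.

**Theorem 3.** *Suppose that, with probability tending to one,*

$$
\|M\|_{\rm op}\le B\qquad\text{and}\qquad z^\top Mz-\operatorname{tr}M\ge(1+\delta)p. \tag{11}
$$

*Then there is $c=c(A,B,\delta)>0$ such that $|\hat w\cdot w|\ge c$ with probability tending to one.*

The proof is given in Appendix C. It makes no other assumption on the prior or the channel.

The conditional mean of $z^\top Mz-\operatorname{tr}M$ given $Y$ is largest when $M$ is proportional to $\mathbb E[zz^\top\mid Y]-I$. For a product channel, a truncation of this matrix satisfies (11) when $\alpha\,\mathbb E\big[\mathbb E[z_1^2-1\mid y_1]^2\big]>1$. This is the threshold of Mondelli and Montanari (2019).

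## 4. Applications

### 4.1 Logistic Regression with Network Interactions

In model (3), we have $|\log P(y\mid z)-\log P(y\mid z')|\le2\beta\|z-z'\|_1$. Hence

$$
I(z;Y\mid V_\tau)\le\mathbb E\,\mathrm{KL}\big(P(\cdot\mid z)\,\|\,P(\cdot\mid\sqrt\tau V_\tau)\big)\le2\beta n\sqrt{1-\tau}.
$$

The right side of (7) is therefore at most $\epsilon_p+2\beta A\sqrt{1-\tau}$, uniformly over $\mathsf G$. This includes interaction matrices for which the labels have long-range correlations or form a spin glass.

### 4.2 Regression with Stationary Memory

**Proposition 4.** *Consider model (4) with $n/p\to\alpha$. Let $w$ be uniform on the sphere, or let $\sqrt p\,w$ consist of $p$ consecutive values of a stationary ergodic $\{-1,1\}$-valued process. Then (A1) and (A2) hold, with $J(q)=\alpha\lim_nI(V_q;Y)/n$.*

The proof is given in Appendix D.1.

For the spherical prior, the minimizer in (8) is unique for all but countably many $\alpha$. Indeed, the minimum is a concave function of $\alpha$. Where it is differentiable, all minimizers have the same value of $J(1)-J(q)$, and hence the same value of $\Psi^*(q)$. By (10), $\Psi^*$ is strictly increasing.

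### 4.3 Regression with Markov Switching

Let $a^2=1/(1+\sigma^2)$. Let $\mathcal I_\nu(x)$ be the information rate between $(s_i)$ and the observations $(g_i,\sqrt x\,s_ig_i+e_i)$, where the $g_i$ are i.i.d. standard Gaussian. In model (2), the identity $I(V_q;Y)=I(V_q,s;Y)-I(s;Y\mid V_q)$ gives

$$
J(q)=-\frac\alpha2\log(1-a^2q)-\alpha\,\mathcal I_\nu\Big(\frac{a^2q}{1-a^2q}\Big).
$$

Together with (8)–(10), this determines the Bayes error for all but countably many $\alpha$. The point at which recovery begins has a closed form.

**Proposition 5.** *In model (2), let $w$ be uniform on the sphere, let $n/p\to\alpha$, and set*

$$
\alpha_c=2\nu(1-\nu)(1+\sigma^2)^2 .
$$

*If $\alpha<\alpha_c$, then $\mathbb E(\hat w\cdot w)^2\to0$ for every unit-vector estimator. If $\alpha>\alpha_c$, then the estimator of Section 3.3, with an explicit banded matrix $M$, satisfies $|\hat w\cdot w|\ge c>0$ with probability tending to one.*

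The proof is given in Appendix D.2. Compared with independent signs, memory multiplies the required sample size by exactly $4\nu(1-\nu)$.

## 5. Discussion

We have shown that a Gaussian design links an arbitrary prior to an arbitrary channel through two scalar parameters. Evaluating the profiles is a separate problem, which may itself be difficult for a model such as (3). We close with some limitations of our results.

**Efficient Optimal Estimation.** Theorem 3 gives positive correlation. It does not give the optimal correlation in (9), which is believed to be computationally out of reach for some product models. Identifying the dependent models in which it can be attained efficiently is a natural next step.

**Other Designs.** The proof uses the conditional Gaussian law of $X$ given $(w,z)$. We do not treat the orthogonally invariant matrices that are also included in the conjecture of Reeves (2017).

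**Rates.** We have not quantified $\epsilon_p$. The partition in Appendix A has many cells, and a useful finite-sample bound would require a more economical construction.

## Appendix A. Proof of Theorem 1

Constants in this appendix depend only on $A$ and $\tau$, unless stated otherwise. We use parameters $\theta=(t,h,r)\ge0$ and write $s=t+h$. Let

$$
\Theta=\{\theta:\ s\le(1+\tau)/2,\ r\le R+3\}.
$$

The estimates in Appendix A.1 hold on the larger set $s\le(3+\tau)/4$, $r\le R+4$.

### A.1 The Interpolating Model

Let $\omega=(w,z,Y)$. Let $K_\theta(\cdot\mid\omega)$ be the conditional law of $O=(X,V,W)$ given $(w,z)$ in the system

$$
z=\sqrt t\,Xw+\sqrt h\,V+\sqrt{1-s}\,U,\qquad W=\sqrt{rp}\,w+N',
$$

where $X,V,U,N'$ are independent and standard Gaussian. This law is Gaussian with covariance at most the identity. Its density with respect to $\gamma$ is

$$
k_\theta(O;\omega)=(1-s)^{-n/2}\exp\Big(\frac{\|z\|^2-(1-s)\|u\|^2}2+\sqrt{rp}\,W\cdot w-\frac{rp}2\Big),
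$$

where $u=(z-\sqrt t\,Xw-\sqrt h\,V)/(1-s)$. Given $\omega$, we have $u\sim\mathcal N\big(z,\frac s{1-s}I_n\big)$.

Let $\mu$ be either the law of $\omega$ in (1), or that law conditioned on an event on which $\|z\|^2\le(A+1)p$. Draw $\omega\sim\mu$ and then $O\sim K_\theta(\cdot\mid\omega)$. In both cases $\mathbb E\|u\|^4\le Cp^2$. Define

$$
L_\theta=\log\int k_\theta(O;\omega')\,\mu(d\omega'\mid Y),\qquad \Phi(\theta)=\frac{\mathbb EL_\theta}p,\qquad \phi(\theta;\omega)=\frac{\mathbb E[L_\theta\mid\omega]}p.
$$

Thus $e^{L_\theta}$ is the density of $O$ given $Y$ with respect to $\gamma$. We have $\phi=H-D$, where

$$
\begin{aligned}
H(\theta;\omega)&=\tfrac1p\mathrm{KL}\big(K_\theta(\cdot\mid\omega)\,\|\,\gamma\big)=\frac{s(\|z\|^2-n)-n\log(1-s)+rp}{2p},\\
D(\theta;\omega)&=\tfrac1p\mathrm{KL}\big(K_\theta(\cdot\mid\omega)\,\|\,\mathbb P_{O\mid Y}\big).
\end{aligned}\tag{12}
$$

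Replacing $X$ by $bX+\sqrt{1-b^2}\,\tilde X$, with $b\in[0,1]$ and $\tilde X$ an independent Gaussian matrix, changes $t$ to $b^2t$. The same operation on $V$ or $W$ lowers $h$ or $r$. By data processing, both $\Phi$ and $D(\cdot\,;\omega)$ are nondecreasing in each parameter. Since $\Phi+\mathbb ED=\mathbb EH$, it follows that $\Phi$ is $C$-Lipschitz.

**Lemma 6.** *Let $Q=w^1\cdot w^2$ and $S=u^1\cdot u^2/p$, with the posterior taken given $(O,Y)$. The function $\Phi$ is smooth in those parameters that are positive, and*

$$
\partial_t\Phi=\tfrac12\mathbb E\langle QS\rangle,\qquad\partial_h\Phi=\tfrac12\mathbb E\langle S\rangle,\qquad\partial_r\Phi=\tfrac12\mathbb E\langle Q\rangle.
$$

*Each of these derivatives is nondecreasing in each parameter.*

*Proof.* The $\theta$-derivatives of $\log k_\theta$ are polynomials in $(O,z,w)$ and have finite moments of all orders. Differentiating under the integral gives smoothness. The gradients of $L_\theta$ in $X,V,W$ are

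$$
\sqrt t\,\langle uw^\top\rangle,\qquad\sqrt h\,\langle u\rangle,\qquad\sqrt{rp}\,\langle w\rangle. \tag{13}
$$

The noise operation above is the Ornstein–Uhlenbeck semigroup acting on one block of $O$. De Bruijn's identity (Bakry et al., 2014) gives $2tp\,\partial_t\Phi=\mathbb E\|\nabla_XL_\theta\|_F^2$, and similarly for the other blocks. This proves the formulas.

The semigroup $\mathsf P_b$ satisfies $\nabla\mathsf P_b=b\,\mathsf P_b\nabla$ in its own block, and commutes with gradients in the other blocks. Hence the values of $\langle uw^\top\rangle$, $\langle u\rangle$ and $\langle w\rangle$ at a smaller parameter are conditional expectations of their values at a larger one. Jensen's inequality gives monotonicity. ∎

The Gaussian Poincaré inequality, applied given $\omega$, and (13) give

$$
\mathbb E\big(L_\theta/p-\phi(\theta;\omega)\big)^2\le C/p. \tag{14}
$$

Moreover, $\mathbb Ee^{-L_\theta}=\mathbb E[e^{L_\theta}/k_\theta]=1$. Thus $(L_\theta)_-$ and $(L_\theta-\log k_\theta)_+$ have exponential tails. Since $\mathbb E(\log k_\theta)^2\le Cp^2$, we obtain

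$$
\mathbb E(L_\theta/p)^2+\mathbb E\phi^2+\mathbb ED^2\le C. \tag{15}
$$

### A.2 Partition into Cells

From now on, $L,\Phi,\phi,D$ refer to the unconditioned law. A superscript $\mathcal E$ refers to the law conditioned on the event $\mathcal E$.

**Lemma 7.** *Let $0<\eta<(1-\tau)/8$ and $p\ge p_0(\eta,A,\tau)$. There are finitely many disjoint events determined by $\omega$, of total probability at least $1-C\eta$, with the following properties. On each such event $\mathcal E$ we have $\|z\|^2\le(A+1)p$, and for all $\theta\in\Theta$,*

$$
\sup_{\omega\in\mathcal E}|\phi(\theta;\omega)-\Phi^{\mathcal E}(\theta)|\le C\eta,\qquad
\mathbb E^{\mathcal E}\big|L^{\mathcal E}_\theta/p-\Phi^{\mathcal E}(\theta)\big|\le C\eta. \tag{16}
$$

*Proof.* Round each $\theta\in\Theta$ down and up to points $\theta_-\le\theta\le\theta_+$ of $(\eta\mathbb Z)^3$. Let $\Gamma$ be the finite set of points obtained in this way.

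Discard the outcomes with $|\|z\|^2-n|>\eta p$ or $\max_\Gamma D>|\Gamma|/\eta$. By the Chebyshev and Markov inequalities, they have probability at most $C\eta$. Partition the rest according to the integers $\lfloor D(\theta;\omega)/\eta\rfloor$, $\theta\in\Gamma$. The number of cells is at most some $k=k(\eta,A,\tau)$. Discard also the cells of probability less than $\eta/k$.

Let $\mathcal E$ be a remaining cell. Bayes' rule gives

$$
L_\theta^{\mathcal E}-L_\theta=\log\mathbb P(\mathcal E\mid O,Y)-\log\mathbb P(\mathcal E\mid Y).
$$

For any $\sigma$-field $\mathcal G$, Jensen's inequality gives $\mathbb E^{\mathcal E}[-\log\mathbb P(\mathcal E\mid\mathcal G)]\le-\log\mathbb P(\mathcal E)$. Hence, for large $p$,

$$
\mathbb E^{\mathcal E}|L_\theta^{\mathcal E}-L_\theta|\le2\log(k/\eta)\le\eta p. \tag{17}
$$

Write $\bar D=\mathbb E^{\mathcal E}D$. By (17), $|\Phi^{\mathcal E}-\mathbb E^{\mathcal E}H+\bar D|\le\eta$. The functions $\Phi^{\mathcal E}$ and $\mathbb E^{\mathcal E}H$ are $C$-Lipschitz, so $\bar D(\theta_+)-\bar D(\theta_-)\le C\eta$.

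For $\omega\in\mathcal E$, monotonicity places both $D(\theta;\omega)$ and $\bar D(\theta)$ in $[\bar D(\theta_-)-\eta,\ \bar D(\theta_+)+\eta]$. Also, $H(\theta;\cdot)$ varies by at most $\eta$ on $\mathcal E$. This proves the first bound in (16).

By (14), $\mathbb E^{\mathcal E}|L_\theta/p-\phi|\le(Ck/(\eta p))^{1/2}\le\eta$ for large $p$. Combining this with (17) and the first bound proves the second. ∎

Under the unconditioned law, $w$ is independent of $(z,Y)$. The integral defining $L_\theta$ therefore factorizes at $t=0$, and $\phi(0,h,r;\omega)=j(h)+\psi(r)$. Define

$$
J^{\mathcal E}(h)=\Phi^{\mathcal E}(0,h,0),\qquad\Psi^{\mathcal E}(r)=\Phi^{\mathcal E}(0,0,r).
$$

These functions are convex and nondecreasing by Lemma 6. By (16), for $\omega\in\mathcal E$ and $(0,h,r)\in\Theta$,

$$
|J^{\mathcal E}(h)-j(h)|+|\Psi^{\mathcal E}(r)-\psi(r)|+\big|\Phi^{\mathcal E}(0,h,r)-J^{\mathcal E}(h)-\Psi^{\mathcal E}(r)\big|\le C\eta. \tag{18}
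$$

### A.3 Concentration of Overlaps

Let $\xi$ be a bounded or Gaussian random vector with $\mathbb E\|\xi\|^8\le C$. Let $\mathcal D$ be any data, and let $B_x$ be an independent Brownian motion. Write $\langle\cdot\rangle_x$ for the posterior given $\mathcal D$ and the path up to time $x$ of $b_x=x\sqrt p\,\xi+B_x$. Define

$$
\ell_x=\log\big\langle e^{\sqrt p\,b_x\cdot\xi^1-xp\|\xi^1\|^2/2}\big\rangle_0,\qquad m_x=\langle\xi\rangle_x,\qquad \chi(x)=\mathbb E\|m_x\|^2.
$$

**Lemma 8.** *Suppose that $p\delta\ge1$, and that $(\ell_{x+\delta}-\ell_x)/p$ is within $\eta$ of a constant in $L^1$. With $\Delta=\chi(x+\delta)-\chi(x)$,*

$$
\mathbb E\big\langle|\xi^1\cdot\xi^2-\chi(x)|\big\rangle_x\le C\big(\sqrt\Delta+\eta/\delta+(p\delta)^{-1/4}\big).
$$

*Proof.* Let $\Sigma_x$ be the posterior covariance. The innovation process $\hat B_x=b_x-\sqrt p\int_0^xm_y\,dy$ is a Brownian motion, and Itô's formula gives the usual filtering equations

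$$
d\ell_x=\tfrac p2\|m_x\|^2dx+\sqrt p\,m_x\cdot d\hat B_x,\qquad dm_x=\sqrt p\,\Sigma_x\,d\hat B_x. \tag{19}
$$

For $y\in[x,x+\delta]$, we have $\mathbb E\|m_y-m_x\|^2\le\Delta$, so $\mathbb E\big|\|m_y\|^2-\|m_x\|^2\big|\le C\sqrt\Delta$. By the first equation, $\|m_x\|^2$ is within $C\sqrt\Delta+C(p\delta)^{-1/2}$ of $2(\ell_{x+\delta}-\ell_x)/(p\delta)$ in $L^1$. Consequently,

$$
\mathbb E\big|\|m_x\|^2-\chi(x)\big|\le C\big(\sqrt\Delta+\eta/\delta+(p\delta)^{-1/2}\big).
$$

The second equation gives $p\int_x^{x+\delta}\mathbb E\|\Sigma_y\|_F^2\,dy=\Delta\le C$. Hence some $y$ in this interval has $\mathbb E\|\Sigma_y\|_F\le C(p\delta)^{-1/2}$. The matrix $\Sigma_x$ is a conditional expectation of $\Sigma_y+(m_y-m_x)(m_y-m_x)^\top$, so

$$
\mathbb E\|\Sigma_x\|_F\le C(p\delta)^{-1/2}+\Delta.
$$

Finally, $\xi^1\cdot\xi^2$ has posterior mean $\|m_x\|^2$ and posterior variance $\|\Sigma_x\|_F^2+2m_x^\top\Sigma_xm_x$. Its posterior standard deviation is at most $\|\Sigma_x\|_F+\sqrt2\,\|m_x\|\,\|\Sigma_x\|_F^{1/2}$. Cauchy–Schwarz completes the proof. ∎

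### A.4 Interpolation within a Cell

For $t>0$, $t+h\le\tau$ and $r\le1$, define

$$
\mathcal F(\theta;\omega)=\sup_{0\le\rho\le R}\ \inf_{0\le q\le1}\big\{j(h+tq)+\psi(r+\rho)-\rho q/2\big\}.
$$

**Lemma 9.** *We have $\mathbb E|L_\theta/p-\mathcal F(\theta;\omega)|\to0$, uniformly over such $\theta$, over $n\le Ap$, and over all priors and channels.*

*Proof.* Fix a small $\eta$, a large $p\ge\eta^{-2}$, and a cell $\mathcal E$ from Lemma 7. In the model conditioned on $\mathcal E$, set

$$
\mathsf q(\theta)=\mathbb E^{\mathcal E}\langle Q\rangle\in[0,1],\qquad
\mathsf e(\theta)=\partial_t\Phi^{\mathcal E}-\mathsf q\,\partial_h\Phi^{\mathcal E}=\tfrac12\mathbb E^{\mathcal E}\langle(Q-\mathsf q)S\rangle.
$$

*The remainder.* Since $\mathbb E^{\mathcal E}\langle S^2\rangle\le C$ and $|Q|\le1$, we have $\mathsf e^2\le C\,\mathbb E^{\mathcal E}\langle|Q-\mathsf q|\rangle$. Apply Lemma 8 with $\xi=w$, $\mathcal D=(X,V,Y)$ and $\delta=\sqrt\eta$. Here $\ell_r=L^{\mathcal E}_{(t,h,r)}-L^{\mathcal E}_{(t,h,0)}$, so (16) gives the hypothesis with $C\eta$ in place of $\eta$.

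Since $\mathsf q\in[0,1]$, the integral of $\mathsf q(t,h,r+\delta)-\mathsf q(t,h,r)$ over $r\in[0,R+2]$ is at most $\delta$. Jensen's inequality now yields

$$
\int_{\Theta\cap\{r\le R+2\}}|\mathsf e(\theta)|\,d\theta\le C\eta^{1/8}. \tag{20}
$$

*The paths.* Fix the target $\theta_0=(t_0,h_0,r_0)$. Let $g(q)=J^{\mathcal E}(h_0+t_0q)$ and $\kappa=\eta^{1/24}$. The function $g$ is convex, and Lemma 6 gives

$$
0\le2g'\le(A+1)+\frac{A\tau}{1-\tau}\le R.
$$

Let $\rho:(0,1]\to[0,R]$ be smooth and nondecreasing. For $x\in[0,1)$, put $t(x)=t_0(1-x)$ and solve

$$
h'=t_0\,\mathsf q(t,h,r),\qquad r'=\rho\big(\mathsf q(t,h,r)\big),
$$

starting from $(h_0+a_1,r_0+a_2)$, where $(a_1,a_2)\in(0,\kappa)^2$.

We have $\mathsf q>0$ when $r>0$, because $\mathbb E^{\mathcal E}[w\cdot W]>0$. The vector field is thus smooth and bounded along the paths. For small $\eta$, the paths stay in the domain of (20).

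By Lemma 6, the divergence $t_0\partial_h\mathsf q+\rho'(\mathsf q)\partial_r\mathsf q$ is nonnegative. By Liouville's formula, the injective map $(a_1,a_2)\mapsto(h(x),r(x))$ has Jacobian at least one. Changing variables in (20), we find an initial point for which

$$
t_0\int_0^1|\mathsf e|\,dx\le C\eta^{1/8}/\kappa^2=C\kappa.
$$

Along this path, $\frac d{dx}\Phi^{\mathcal E}=-t_0\mathsf e+\rho(\mathsf q)\mathsf q/2$. We integrate, and use (18) and the Lipschitz bound at the endpoints, to obtain

$$
\Phi^{\mathcal E}(\theta_0)=g\Big(\int_0^1\mathsf q\Big)+\Psi^{\mathcal E}\Big(r_0+\int_0^1\rho(\mathsf q)\Big)-\frac12\int_0^1\rho(\mathsf q)\,\mathsf q+O(\kappa). \tag{21}
$$

*The two bounds.* Let $\mathcal V(\rho)=\min_{q\in[0,1]}\{g(q)+\Psi^{\mathcal E}(r_0+\rho)-\rho q/2\}$. Taking $\rho$ constant in (21) gives

$$
\Phi^{\mathcal E}(\theta_0)\ge\sup_{[0,R]}\mathcal V-C\kappa.
$$

Next take $\rho=2g'$. By convexity, $\mathsf q$ attains the minimum in $\mathcal V(2g'(\mathsf q))$. Applying Jensen's inequality to $g$ and $\Psi^{\mathcal E}$ in (21) gives

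$$
\Phi^{\mathcal E}(\theta_0)\le\int_0^1\mathcal V(2g'(\mathsf q))\,dx+C\kappa\le\sup_{[0,R]}\mathcal V+C\kappa.
$$

By (16) and (18), we conclude that $|\phi(\theta_0;\omega)-\mathcal F(\theta_0;\omega)|\le C\kappa$ on every cell.

*The discarded outcomes.* Taking $\rho=0$ for a lower bound and $q=0$ for an upper bound, (12) gives

$$
\psi(r_0)-D(0,\tau,0;\omega)\le\mathcal F(\theta_0;\omega)\le j(h_0)+(R+1)/2.
$$

By (15), $\mathcal F$ is bounded in $L^2$. The discarded outcomes therefore contribute at most $C\sqrt\eta$ to $\mathbb E|\phi-\mathcal F|$. Together with (14), this bounds the expectation in the lemma by $C\eta^{1/24}$ for large $p$. Since $\eta$ is arbitrary, the lemma follows. ∎

### A.5 Conclusion of the Proof

Return to model (1), and let $X_\tau=\sqrt\tau X+\sqrt{1-\tau}\,\tilde X$. This is the design of the interpolating model at $(\tau,0,r)$. Define $L_{(1,0,r)}$ as the log-density of $(X,W_r)$ given $Y$, with respect to $\gamma$.

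The difference $L_{(1,0,r)}-L_{(\tau,0,r)}$ is the conditional information density of $X$ and $(Y,W_r)$ given $X_\tau$. Its negative part has mean at most one. Since $(w,W_r)$ is independent of $(X,X_\tau)$, its mean satisfies

$$
I(X;Y,W_r\mid X_\tau)\le I(X;Y\mid X_\tau,w)=I(z;Y\mid V_\tau).
$$

Therefore

$$
\mathbb E\big|L_{(1,0,r)}-L_{(\tau,0,r)}\big|\le I(z;Y\mid V_\tau)+2. \tag{22}
$$

Since $L_{(1,0,0)}=\imath(X;Y)$, Theorem 1 follows from (22) and Lemma 9 at $\theta=(\tau,0,0)$. ∎

## Appendix B. Proof of Theorem 2

**The Limiting Information.** By (15), the convergence in (A1) also holds in $L^1$. By Appendix A.1, $J$ and $\Psi$ are convex, nondecreasing and locally Lipschitz, and $\Psi$ has slopes in $[0,1/2]$. By (A2), $J(1)$ is finite and $I(z;Y)/p\to J(1)$.

In the decomposition (12), $H$ converges locally uniformly in probability, and $D$ is monotone. The profiles therefore converge uniformly on compact intervals, in probability. For $t>0$, $t+h<1$ and $r\le1$, Lemma 9 shows that $L_\theta/p$ converges in $L^1$ to

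$$
\sup_{\rho\ge0}\ \min_{q\in[0,1]}\{g(q)+\Psi(r+\rho)-\rho q/2\},\qquad g(q)=J(h+tq).
$$

We have removed the restriction $\rho\le R$. This is valid because, for $\rho\ge R$, the minimum is attained at $q=1$ and is nonincreasing in $\rho$.

Convex duality gives

$$
\Psi(x)=\max_{m\in[0,1]}\{xm/2-\Psi^*(m)\},\qquad g(m)=\sup_{\rho\ge0}\min_{q\in[0,1]}\{g(q)+\rho(m-q)/2\}.
$$

Substituting the first identity and exchanging the two suprema, the limit becomes

$$
\Phi_\infty(t,h,r)=\max_{m\in[0,1]}\big\{J(h+tm)+rm/2-\Psi^*(m)\big\}. \tag{23}
$$

By (22) and (A2), the convergence extends to $\theta=(1,0,r)$. Taking $r=0$ and using (5) proves (8).

**A Consequence of Lemma 8.** In the setting of Appendix A.3, suppose that $\ell_x/p\to\Lambda(x)$ in $L^1$ for all small $x\ge0$, with $\Lambda$ deterministic. By (19), $\mathbb E\ell_x/p$ is convex with derivative $\chi(x)/2$.

Let $x>0$ be a point of differentiability of $\Lambda$. Then $\chi(x)\to2\Lambda'(x)$, and $\Delta\to0$ when $p\to\infty$ and then $\delta\downarrow0$. Lemma 8 and the moment bound on $\xi$ show that $\xi^1\cdot\xi^2\to2\Lambda'(x)$ in $L^2$ at time $x$.

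The quantity $\mathbb E\langle(\xi^1\cdot\xi^2)^2\rangle_x=\mathbb E\|\langle\xi\xi^\top\rangle_x\|_F^2$ is nondecreasing in $x$. Letting $x\downarrow0$ gives

$$
\limsup_p\ \mathbb E\langle(\xi^1\cdot\xi^2)^2\rangle_0\le\big(2\Lambda'(0+)\big)^2. \tag{24}
$$

**Upper Bound on the Overlap.** Apply (24) in model (1), with $\xi=w$ and $\mathcal D=(X,Y)$. Then $\Lambda(x)=\Phi_\infty(1,0,x)-\Phi_\infty(1,0,0)$. By uniqueness, the maximizers in (23) tend to $q_*$ as $\theta\to(1,0,0)$. Hence $2\Lambda'(0+)=q_*$, and $\limsup\mathbb E\langle Q^2\rangle\le q_*^2$.

**Lower Bound on the Overlap.** We may assume $q_*>0$. Uniqueness then gives $\Phi_\infty(1,0,0)>0$, since $m=0$ has value zero in (23).

Fix $m_0\in(0,q_*)$. For $(t,h)$ near $(1,0)$, all maximizers in (23) at $r=0$ are at least $m_0$. For $t<1$ near one and small $h$, it follows that

$$
\Phi_\infty(t,h,0)\le\Phi_\infty(t+h/m_0,0,0). \tag{25}
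$$

Choose such a $t$ at which the convex function $\Phi_\infty(\cdot,0,0)$ is positive and differentiable. This function vanishes at zero, so its derivative $d$ at $t$ is positive. By (25), $\partial_h\Phi_\infty(t,0+,0)\le d/m_0$.

Now apply (24) in the interpolating model at $(t,0,0)$, with $\xi=U/\sqrt p$. Observing $b_x=xU+B_x$ is equivalent to observing $V=b_x/\sqrt{x+x^2}$ in the model with $h=(1-t)x/(1+x)$. Comparing the two Gaussian reference measures gives

$$
\ell_x=L_{(t,h,0)}-L_{(t,0,0)}+\tfrac x2\|V\|^2-\tfrac n2\log(1+x).
$$

Thus $\ell_x/p$ converges in $L^1$, with $\Lambda'(0+)=(1-t)\,\partial_h\Phi_\infty(t,0+,0)$. Since $S=\xi^1\cdot\xi^2/(1-t)$, we obtain $\limsup\mathbb E\langle S^2\rangle\le(2d/m_0)^2$.

Lemma 6, convexity in $t$, and Cauchy–Schwarz now give, at $(t,0,0)$,

$$
d=\lim\tfrac12\mathbb E\langle QS\rangle\le\frac d{m_0}\,\liminf\big(\mathbb E\langle Q^2\rangle\big)^{1/2}.
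$$

Hence $\liminf\mathbb E\langle Q^2\rangle\ge m_0^2$ in this model. Its design is a noisy version of the design in (1), so the same bound holds in (1). Letting $m_0\uparrow q_*$ proves that $\mathbb E\langle Q^2\rangle\to q_*^2$. This gives the first limit in (9), because that error equals $1-\mathbb E\langle Q^2\rangle$.

**Optimal Correlation.** The supremum in (9) equals $\mathbb E\lambda_{\max}(\langle ww^\top\rangle_0)$. Return to $\xi=w$ in model (1), and take a point $x>0$ of differentiability of $\Lambda$. We have

$$
\langle Q\rangle_x\le\lambda_{\max}(\langle ww^\top\rangle_x)\le\langle Q^2\rangle_x^{1/2},
$$

and the means of both bounds tend to $2\Lambda'(x)$. Also,

$$
\mathbb E\|\langle ww^\top\rangle_x-\langle ww^\top\rangle_0\|_F^2\to(2\Lambda'(x))^2-q_*^2.
$$

Letting $x\downarrow0$ proves the second limit. ∎

## Appendix C. Proof of Theorem 3

We begin with a variant of Gordon's (1985) comparison inequality. Related bounds on projections of Gaussian data appear in Montanari and Zhou (2022).

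**Lemma 10.** *Let $G\in\mathbb R^{n\times k}$ and $g\in\mathbb R^n$ be standard Gaussian. For any $1$-Lipschitz $\varphi:\mathbb R^n\to\mathbb R$,*

$$
\mathbb E\sup_{\|v\|=1}\varphi(Gv)\le\mathbb E\varphi(g)+\sqrt k.
$$

*Proof.* By approximation, we may take $\varphi$ smooth with bounded second derivatives, and restrict $v$ to a finite set. Take $G$, $g$ and $g'\sim\mathcal N(0,I_k)$ independent, and set $\zeta_v=\sqrt x\,Gv+\sqrt{1-x}\,g$. Gaussian integration by parts gives

$$
\frac d{dx}\,\frac1\beta\,\mathbb E\log\sum_ve^{\beta[\varphi(\zeta_v)+\sqrt{1-x}\,g'\cdot v]}
=\frac\beta2\,\mathbb E\big\langle(1-v^1\cdot v^2)\big(\nabla\varphi(\zeta_{v^1})\cdot\nabla\varphi(\zeta_{v^2})-1\big)\big\rangle\le0,
$$

where the brackets refer to the corresponding Gibbs measure. Compare $x=1$ with $x=0$, and let $\beta\to\infty$. ∎

Condition on an outcome $\omega$ that satisfies (11) and $\|z\|^2\le(A+1)p$. Constants below depend only on $A,B,\delta$.

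**The Preprocessing Matrix.** The matrix $E=F_x-xM$ is positive semidefinite, and is supported on the eigenspace where $F_x=-1$. Thus

$$
\operatorname{tr}E+\|F_x\|_F^2=\operatorname{tr}(xMF_x)\le xp.
$$

Using (11), we get

$$
z^\top F_xz-\operatorname{tr}F_x\ge x(1+\delta)p-\operatorname{tr}E\ge x\delta p+\|F_x\|_F^2\ge(1+\delta)p.
$$

The last step holds because either $\|F_x\|_F^2=p$ or $x=1+1/\delta$.

Rotate $\mathbb R^p$ so that $w$ is the first basis vector, and rotate $\mathbb R^n$ so that $F=\operatorname{diag}(f_i)$. Then $X=[z,G]$, where $G$ is standard Gaussian with $k=p-1$ columns and rows $g_i$. We have

$$
-1+c\le f_i\le C,\qquad\sum_if_i^2\le\frac p{1+\delta},\qquad\sum_if_i(z_i^2-1)\ge\sqrt{1+\delta}\,p. \tag{26}
$$

The diagonal entries of $T$ are $d_i=f_i/(1+f_i)\in[-C,1-c]$. Define

$$
\mathsf H=G^\top TG,\qquad\Omega(m)=\frac km+\sum_i\frac{d_i}{1-md_i},\qquad\lambda=\Omega(1)=k+\operatorname{tr}F.
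$$

For $0<m\le1$, we have $|md_i/(1-md_i)|\le|f_i|$. By (26),

$$
\Omega'(m)\le-cp\qquad(0<m\le1). \tag{27}
$$

Also, $|\Omega''|\le Cp$ near $1$. There is therefore a constant $m_0>1$ with $m_0d_i\le1-c$ and $\Omega(m_0)\le\lambda-cp$.

**The Bulk Eigenvalues.** Put $\tilde f_i=m_0d_i/(1-m_0d_i)>-1$. Let $\varphi$ be the distance to the set

$$
\Big\{y\in\mathbb R^n:\ \sum_i\tilde f_i(y_i^2-1)\le p^{2/3}\Big\}.
$$

By Chebyshev's inequality, this set has Gaussian measure at least $1/2$ for large $p$. Hence $\mathbb E\varphi(g)\le C$. Lemma 10 and Gaussian concentration give $\sup_v\varphi(Gv)\le\sqrt k+p^{1/4}$ with probability at least $1-e^{-c\sqrt p}$.

For real $\zeta$, we have $m_0d_i\zeta^2=\min_y\{\tilde f_iy^2+(\zeta-y)^2\}$. Consequently, for every unit vector $v$,

$$
m_0\,v^\top\mathsf Hv\le\sum_i\tilde f_i+p^{2/3}+\varphi(Gv)^2.
$$

It follows that $\lambda_{\max}(\mathsf H)\le\Omega(m_0)+O(p^{3/4})$. The same argument applies to each $\mathsf H_i=\mathsf H-d_ig_ig_i^\top$. With probability tending to one, we also have $\|G\|_{\rm op}\le C\sqrt p$ and $\min_i\|g_i\|^2\ge p/2$. On these events,

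$$
cp\,I\preceq\lambda I-\mathsf H\preceq Cp\,I,\qquad cp\,I\preceq\lambda I-\mathsf H_i\preceq Cp\,I\quad\text{for all }i. \tag{28}
$$

**The Resolvent.** Let $\mathsf R=(\lambda I-\mathsf H)^{-1}$, $\mathsf R_i=(\lambda I-\mathsf H_i)^{-1}$ and $m=\operatorname{tr}\mathsf R\in[c,C]$. The matrix $\mathsf R-\mathsf R_i$ has rank at most one, so $\operatorname{tr}\mathsf R_i=m+O(1/p)$.

The row $g_i$ is independent of $\mathsf R_i$ and the other rows. Tail bounds for Gaussian linear and quadratic forms give, with probability tending to one,

$$
g_i^\top\mathsf R_ig_l=m\,\mathbf 1\{i=l\}+O(p^{-1/3})\qquad\text{for all }i,l.
$$

The resolvent identity reads

$$
(1-d_i\,g_i^\top\mathsf R_ig_i)\,g_i^\top\mathsf Rg_l=g_i^\top\mathsf R_ig_l.
$$

When $l=i$, both quadratic forms lie in $[c,C]$, so $1-d_im\ge c$. Therefore

$$
g_i^\top\mathsf Rg_l=\frac{m\,\mathbf 1\{i=l\}}{1-d_im}+O(p^{-1/3}). \tag{29}
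$$

Taking the trace of $\mathsf R(\lambda I-\mathsf H)=I$ gives $\Omega(m)=\lambda+O(p^{2/3})$. By (27), $m\ge1-o(1)$. Hence $g_i^\top\mathsf Rg_i\ge1/(1-d_i)-o(1)$, uniformly in $i$.

**The Outlier.** Let $b=Tz$. Multiplying the rows of $G$ by independent random signs preserves the law of $G$, the matrix $\mathsf R$, and the bounds (29). With respect to these signs, $\sum_{i\ne l}b_ib_l\,g_i^\top\mathsf Rg_l$ has mean zero and variance $O(p^{-2/3}\|b\|^4)=o(p^2)$. Thus, with probability tending to one,

$$
z^\top Tz+b^\top G\mathsf RG^\top b\ \ge\ \sum_iz_i^2\Big(d_i+\frac{d_i^2}{1-d_i}\Big)-o(p)\ =\ z^\top Fz-o(p)\ >\ \lambda,
$$

where the last step uses (26).

The Schur complement of $\lambda I-\mathsf H$ in $\lambda I-X^\top TX$ is therefore negative, so $\lambda_{\max}(X^\top TX)>\lambda$. By (28) and $\|X^\top TX\|_{\rm op}\le Cp$,

$$
0<\hat w^\top(X^\top TX-\lambda I)\hat w\le Cp\,|\hat w\cdot w|-cp\,\big(1-(\hat w\cdot w)^2\big).
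$$

This bounds $|\hat w\cdot w|$ away from zero. ∎

## Appendix D. Proof of Propositions 4 and 5

### D.1 Proof of Proposition 4

We use the following case of the ergodic theorem for densities (Barron, 1985). Suppose that a stationary ergodic process on a standard Borel space has $n$-dimensional densities $p_n$ with respect to an i.i.d. probability measure, and that $\mathbb E\log p_n=O(n)$. Then $n^{-1}\log p_n$ converges almost surely to a finite constant.

Extend $V_q$ to a two-sided sequence. The process $((V_q)_i,y_i)$ is a factor of the product of an ergodic process and an i.i.d. process, so it is stationary and ergodic.

As the reference law for $y_i$, take $\mathcal N(0,\sigma^2)$ if $\sigma>0$, and the uniform law on the range of $f$ otherwise. The relative entropy of $Y$ is then $O(n)$. With reference $\gamma$ for $V_q$, the relative entropy of $(V_q,Y)$ exceeds that of $Y$ by $I(V_q;Y)=O(n)$.

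Apply Barron's theorem to both processes and subtract. This shows that $\imath(V_q;Y)/n$ converges almost surely to a constant. By (15), the convergence holds in $L^1$, so the conditional mean $j(q)$ converges as well.

For an ergodic sign prior, the same argument applies to the coordinates of $W_r$, whose relative entropy with respect to $\gamma$ is at most $rp/2$. The spherical prior was treated in (10). This proves (A1).

For (A2), let $\mathcal G$ consist of $\varepsilon$ and the entries of $z$ outside $\{1,\dots,n\}$. It is independent of the entries of $(z,V_\tau)$ indexed by $1,\dots,n$. Hence $I(z;Y\mid V_\tau)\le I(z;Y\mid V_\tau,\mathcal G)$. Bounding the last quantity coordinate by coordinate and using stationarity, it is at most

$$
\frac n{2\sigma^2}\,\mathbb E\operatorname{Var}\big(f(z,\varepsilon)\mid V_\tau,\varepsilon\big)\quad\text{if }\sigma>0,\qquad
n\,\mathrm{Ent}\big(f(z,\varepsilon)\mid V_\tau,\varepsilon\big)\quad\text{if }\sigma=0.
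$$

In this display $V_\tau$ is two-sided, and $\mathrm{Ent}$ is conditional Shannon entropy.

Realize each pair $(\sqrt\tau(V_\tau)_i,z_i)$ as the values of a Brownian motion at times $\tau$ and $1$. By the Markov property and martingale convergence, both bounds, divided by $n$, tend to zero as $\tau\uparrow1$. ∎

### D.2 Proof of Proposition 5

Let $\vartheta=1-2\nu$ and $\tilde y_i=ay_i$. Then $\alpha_c=(1-\vartheta^2)/(2a^4)$.

**Above the Threshold.** We can write $z_i=as_i\tilde y_i+\sqrt{1-a^2}\,e_i'$, where $s,\tilde y,e'$ are independent and the last two are standard Gaussian. For an integer $K$, let $\bar y_i$ be $\tilde y_i$ clipped to $[-K,K]$, and define

$$
\tilde M_{il}=\vartheta^{|i-l|}\,\bar y_i\bar y_l\,\mathbf 1\{|i-l|\le K\}-\mathbf 1\{i=l\}.
$$

The operator norm of $\tilde M$ is bounded in terms of $K$. By the ergodic theorem,

$$
\begin{aligned}
\frac{z^\top\tilde Mz-\operatorname{tr}\tilde M}n&\to a^2\,\mathbb E(\bar y_1^2-1)(\tilde y_1^2-1)+2a^2(\mathbb E\bar y_1\tilde y_1)^2\sum_{l=1}^K\vartheta^{2l},\\
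\frac{\|\tilde M\|_F^2}n&\to\mathbb E(\bar y_1^2-1)^2+2(\mathbb E\bar y_1^2)^2\sum_{l=1}^K\vartheta^{2l}.
\end{aligned}
$$

As $K\to\infty$, these limits tend to $2a^2/(1-\vartheta^2)$ and $2/(1-\vartheta^2)$. Set $M=\sqrt p\,\tilde M/\|\tilde M\|_F$. The limit of $(z^\top Mz-\operatorname{tr}M)/p$ then tends to $\sqrt{\alpha/\alpha_c}>1$ as $K\to\infty$. Thus (11) holds for a large fixed $K$ and a small $\delta$, and Theorem 3 applies.

**Below the Threshold.** We use the second moment method, as Mondelli and Montanari (2019) did for independent samples. Let $\mathbb E_0$ refer to the law under which $X$ and $\tilde y$ are independent and standard Gaussian. Let $\mathcal L_w$ be the likelihood ratio of model (2), given $w$, against this law.

For unit vectors $w,w'$, put $\rho=w\cdot w'$ and $x=a^2\rho$. The Hermite expansion of the bivariate Gaussian density gives

$$
\mathbb E_0[\mathcal L_w\mathcal L_{w'}]=\mathbb E\prod_{i=1}^n\sum_{l\ge0}(xs_is_i')^l=\mathbb E\prod_{i=1}^n\frac1{1-xs_is_i'},
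$$

where $s'$ is an independent copy of $s$. The products $s_is_i'$ form a symmetric Markov chain with correlation $b=\vartheta^2$. Write $x=\tanh v$ and $\mathsf c=\cosh v=(1-x^2)^{-1/2}$. The last expression then equals $\mathsf c^n\,\mathbb E\exp(v\sum_is_is_i')$.

The symmetric transfer matrix for this expectation has trace $(1+b)\mathsf c$ and determinant $b$. Its top eigenvalue $\lambda\ge1$ satisfies $\lambda+b/\lambda=(1+b)\mathsf c$. Hence

$$
\frac{d\log\lambda}{d\log\mathsf c}=\frac{\lambda^2+b}{\lambda^2-b}\le\frac{1+b}{1-b},
$$

and $\lambda\le\mathsf c^{(1+b)/(1-b)}$. Since $\mathbb E\exp(v\sum_is_is_i')\le\mathsf c\,\lambda^{n-1}$, we obtain

$$
\mathbb E_0[\mathcal L_w\mathcal L_{w'}]\le(1-a^4\rho^2)^{-n/(1-b)}\le(1-\rho^2)^{-n/(2\alpha_c)}.
$$

The second step is Bernoulli's inequality.

For independent uniform $w,w'$, the density of $\rho$ is at most $C\sqrt p\,(1-\rho^2)^{(p-3)/2}$. Since $\alpha<\alpha_c$, for every $\delta>0$ we have

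$$
\Xi_\delta:=\mathbb E_{w,w'}\big[\mathbf 1\{|\rho|>\delta\}\,\mathbb E_0[\mathcal L_w\mathcal L_{w'}]\big]\to0.
$$

Let $\mathcal L=\mathbb E_w\mathcal L_w$. Under model (2), $\mathbb P(\mathcal L<\eta)\le\eta$ for every $\eta>0$. Writing the posterior in terms of likelihood ratios therefore gives

$$
\mathbb E\langle\mathbf 1\{|Q|>\delta\}\rangle\le\eta+\Xi_\delta/\eta.
$$

Since $\delta$ and $\eta$ are arbitrary, $\mathbb E\langle Q^2\rangle\to0$. Every unit-vector estimator satisfies

$$
\mathbb E(\hat w\cdot w)^2\le\mathbb E\|\langle ww^\top\rangle\|_F\le(\mathbb E\langle Q^2\rangle)^{1/2},
$$

which completes the proof. ∎
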